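\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{When Stability for All Convex Data Forces Duality in State-Dependent Network Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multiagent dynamics over a state-dependent network are known to be Lyapunov stable when the network acts as the dual variable of a Lagrangian. We prove converse theorems. We fix the number of agents and a rule that turns pairwise measurements into a possibly directed network. We then require the resulting gradient dynamics to be stable for all smooth convex measurement functions and strongly convex private costs. Consider first unweighted rules that switch on a null set, break ties in favor of an adjacent region, and can link any pair through that pair's own measurement. Such a rule is stable if and only if it selects an undirected network that minimizes the total measurement plus a fixed network cost. Every other such rule has a quadratic instance with no equilibrium and no convergent trajectory. Within this class, symmetric thresholds are the only stable decentralized rules, and minimum-weight matroid bases are the only stable comparison rules. For locally Lipschitz rules with positive weights, we obtain the same characterization up to constant agent weights. Finally, we consider diminishing step sizes and states of dimension at least two. There, an undirected semialgebraic rule of the first class guarantees convergence if and only if it is the gradient of a min--max of affine functions.
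\end{abstract}

\section{Introduction}

In many multiagent systems the network is computed from the agents' states. The agents measure how far apart they are, a rule turns these measurements into links, and the links then move the agents. The following are typical cases.

\smallskip\noindent
\emph{-- Opinion formation}: People weigh a private conviction against the views of their contacts \cite{FJ}. The contacts may be those within a confidence bound \cite{HK}, or a fixed number of the most like-minded people \cite{BGM}.

\smallskip\noindent
\emph{-- Mobile networks}: Vehicles with individual targets coordinate over a sparse graph, such as a spanning tree or a matching, which is recomputed from their current positions.

\smallskip\noindent
\emph{-- Attention}: Each unit spreads its weight over the others according to normalized similarity scores \cite{Sander}.

\smallskip
The rule is usually chosen before the agents' costs are known. One would therefore like to know which rules give stable dynamics whatever the costs and measurements turn out to be. Etesami \cite{E20} showed that several rules do, by interpreting their links as dual variables. We show that, in three broad classes of rules, such an interpretation is also necessary.

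\subsection{Related Work}

The optimization view of state-dependent networks was introduced in \cite{E19} and developed through duality in \cite{E20}. Its basic result, specialized to our assumptions, is the following.

\begin{theorem}[{\cite[Theorem 3]{E20}}]\label{thm:source}
Let the private costs $f_i$ be strongly convex and the symmetric measurements $g_{ij}$ be convex, all with bounded second derivatives. Link $i$ and $j$ whenever $g_{ij}(x_i,x_j)\le0$. Then the degree-normalized gradient dynamics converge, and $\sum_if_i+\sum_{i<j}\min\{g_{ij},0\}$ is a Lyapunov function.
\end{theorem}

The same paper treats weights that decrease with the measurement, extending \cite{RMF}. It also treats the reversed threshold, which leads to a saddle-point problem and diminishing step sizes. These results give sufficient conditions. They leave open whether asymmetric rules, or rules in which links compete, can be stable for some other reason.

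On the negative side there are counterexamples for particular models. The nearest-neighbor opinion game need not have a pure equilibrium \cite{BGM}. Hegselmann--Krause dynamics with heterogeneous confidence \cite{ET} or heterogeneous influence \cite{HOW} were recently shown not to converge. Our results concern entire classes of rules, and they allow private costs. Private costs matter here: without them, averaging over undirected networks converges under mild conditions however the networks are chosen \cite{Lorenz}.

Converse theorems of a similar spirit exist in other settings. Gopalakrishnan, Marden and Wierman \cite{GMW} proved that cost-sharing rules which guarantee pure equilibria must yield potential games. Khong and van der Schaft \cite{KS} proved converses of the passivity theorem. For fixed graphs, duality describes the steady states of passive networks \cite{BZA,SZ}.

The closest mathematical relatives of our results are in mechanism design. Roberts \cite{Roberts} showed that truthful rules on an unrestricted domain with at least three outcomes are affine maximizers. Saks and Yu \cite{SY} showed that monotone maps with finite range on convex domains are cyclically monotone; see also \cite{AK}. Our conclusions have the form of Roberts' theorem, and Lemma~\ref{lem:plane} is a planar version of the Saks--Yu theorem. In our setting, however, there are no incentive constraints. Monotonicity and symmetry must both be derived from stability.

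\subsection{Contributions and Organization}

In Section~\ref{sec:model}, we formulate the dynamics for an arbitrary rule and recall why duality is sufficient. In Section~\ref{sec:unweighted}, we consider unweighted, possibly directed rules that are regular and responsive (Definition~\ref{def:regular}). We prove that stability, guaranteed existence of an equilibrium, and duality are equivalent. The main idea is that guaranteed existence is a covering property of the regions of the rule, and that a covering can be differentiated. We then classify the stable decentralized rules and comparison rules in this class.

In Section~\ref{sec:weighted}, we consider locally Lipschitz rules with positive weights. Every such rule that is not dual up to agent weights has a periodic or an unbounded trajectory. In Section~\ref{sec:saddle}, we give the corresponding converse for saddle-point dynamics with diminishing steps. It applies to regular, responsive, undirected semialgebraic rules and to states of dimension at least two. All the counterexamples use only the given agents and the links that the rule itself creates. We conclude in Section~\ref{sec:conclusion}.

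\subsection{Notation}

Let $E$ be the set of unordered pairs from $[n]=\{1,\dots,n\}$, and let $E_i$ be the set of pairs containing $i$. We regard $\R^{E_i}$ as a subspace of $\R^E$. The unit vector of $e\in E$ is $\one_e$, and an \emph{$e$-line} is a line parallel to it. We write $\partial_a$ for the derivative along $a\in\R^E$, and $\partial_e$ for the derivative along $\one_e$. Derivatives of discontinuous functions are taken in the sense of distributions.

\section{Problem Formulation}\label{sec:model}

Fix $n\ge2$ agents with states $x_i\in\R^d$, where $d\ge1$. An \emph{instance} consists of strongly convex private costs $f_i(x_i)$, a convex measurement function $g_e(x_i,x_j)$ for each pair $e=\{i,j\}$, and a constant $m>0$. All functions are $C^2$, with $\nabla^2f_i\preceq mI$ and $\nabla^2g_e\preceq2mI$. We write $g(x)=(g_e(x_i,x_j))_{e\in E}$. An instance is \emph{quadratic} if all its functions are polynomials of degree at most two. It is a \emph{distance instance} if, in addition,
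\[
g_e(x_i,x_j)=\tfrac12h_e\|x_i-x_j\|^2+b_e,\qquad h_e\ge0,\quad b_e\in\R .
\]

A \emph{network} is an array $\lambda=(\lambda_{ij})_{i\ne j}$ with entries in $[0,1]$, where $\lambda_{ij}$ is the weight that $i$ gives to $j$. We regard its $i$th row $\lambda_i$ as a vector in $\R^{E_i}$, and an undirected network as a vector in $\R^E$. A \emph{rule} is a map $\Lambda$ from measurement vectors $z\in\R^E$ to networks. Put
\[
F_i(x,\lambda)=\nabla f_i(x_i)+\sum_{j\ne i}\lambda_{ij}\nabla_{x_i}g_{ij}(x_i,x_j).
\]
The dynamics are
\begin{equation}\label{eq:dyn}
x_i^{k+1}=x_i^k-\alpha_i^kF_i(x^k,\lambda^k),\qquad \lambda^k=\Lambda(g(x^k)).
\end{equation}
Except in Section~\ref{sec:saddle}, the step sizes are
\begin{equation}\label{eq:step}
\alpha_i^k=\frac{\gamma}{2m\,(1+\sum_j\lambda_{ij}^k)},
\end{equation}
where $\gamma\in(0,1]$ is arbitrary and fixed. Theorem~\ref{thm:source} is the case of the threshold rule with $\gamma=1$. An \emph{equilibrium} is a state $x$ with $F(x,\Lambda(g(x)))=0$.

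\begin{definition}
A rule is \emph{stable} if, for every instance, every trajectory of \eqref{eq:dyn}--\eqref{eq:step} is bounded and satisfies $\|x^{k+1}-x^k\|\to0$.
\end{definition}

\begin{definition}
A rule is \emph{dual with agent weights} $w_1,\dots,w_n>0$ if there is a function $c:\R_+^E\to\R\cup\{+\infty\}$, not identically $+\infty$, such that for all $z$ the array $s_{ij}(z)=w_i\Lambda_{ij}(z)$ is symmetric and
\[
s(z)\in\argmin_{s\in\R_+^E}\ \{\ip{s}{z}+c(s)\}.
\]
It is \emph{dual} if this holds with all $w_i=1$.
\end{definition}

For such a rule, \eqref{eq:dyn} is inexact block coordinate descent on the Lagrangian
\[
L(x,s)=\sum_iw_if_i(x_i)+\ip{s}{g(x)}+c(s).
\]
The next proposition follows from the argument of \cite{E20}. We include the proof for completeness.

\begin{proposition}\label{prop:suff}
A rule that is dual with agent weights is stable, and every instance has an equilibrium. If the rule has finite range, then every trajectory converges.
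\end{proposition}

\begin{proof}
Let $\Phi(z)=\min_s\{\ip sz+c(s)\}$ and $V(x)=\min_sL(x,s)=\sum_iw_if_i(x_i)+\Phi(g(x))$. The function $\Phi$ is finite and concave, and $\Phi(z)\ge\Phi(0)+\ip{s(z)}{z}$. The vectors $s(z)$ are bounded and nonnegative, and each $g_e$ has an affine minorant. Hence $V$ is continuous and coercive.

Let $L_k=L(\cdot,s(g(x^k)))$. Then $\nabla_{x_i}L_k=w_iF_i(\cdot,\lambda^k)$, and $\nabla^2L_k$ is dominated by the block-diagonal matrix with blocks $(w_i/\alpha_i^k)I$. Taylor's theorem gives
\[
V(x^{k+1})\le L_k(x^{k+1})\le V(x^k)-m\sum_iw_i\|x_i^{k+1}-x_i^k\|^2,
\]
which proves stability. A global minimizer $x$ of $V$ also minimizes $L(\cdot,s(g(x)))$, so it is an equilibrium.

Finally, $\nabla L_k(x^k)\to0$. If the range is finite, the trajectory therefore approaches the finite set of minimizers of the strongly convex functions $L_k$. Its steps tend to zero, so it converges.
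\end{proof}

A rule is \emph{unweighted} if its values have entries in $\{0,1\}$. We denote unweighted networks by $G$ and call $R_G=\Lambda^{-1}(G)$ the \emph{region} of $G$.

\begin{definition}\label{def:regular}
An unweighted rule is \emph{regular} if each region has a boundary of measure zero and lies in the closure of its interior. It is \emph{responsive} if, for every $e=\{i,j\}$, every $e$-line contains a point in a neighborhood of which $\Lambda_{ij}=\Lambda_{ji}=1$.
\end{definition}

Regularity says that ties are rare and are broken in favor of an adjacent region. Responsiveness says that any two agents can be linked by changing their own measurement. Both properties hold for thresholds, whether symmetric, asymmetric or reversed. They also hold for nearest-neighbor rules, minimum spanning trees and greedy matchings, when ties are broken by a fixed order on $E$.

\section{Necessity of Duality for Unweighted Networks}\label{sec:unweighted}

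\begin{theorem}\label{thm:main}
For a regular and responsive unweighted rule $\Lambda$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda$ is dual. In particular, all its networks are undirected.
\item[(ii)] $\Lambda$ is stable.
\item[(iii)] Every quadratic instance has at least one convergent trajectory.
\item[(iv)] Every quadratic instance has an equilibrium.
\end{enumerate}
If $d\ge2$, or if $\Lambda$ is undirected, then distance instances suffice in (iii) and (iv).
\end{theorem}

The proof uses three lemmas. Call $x$ a \emph{weak equilibrium} if $F(x,G)=0$ and $g(x)\in\overline{R_G}$ for some $G$. Let $\mathcal Q$ be either the class of quadratic instances or the class of distance instances.

\begin{lemma}\label{lem:cover}
Let $\Lambda$ be regular, and suppose that every instance in $\mathcal Q$ has a weak equilibrium. Take an instance in $\mathcal Q$ for which each $F(\cdot,G)$ has a unique zero $x_G$, and put $v_G=g(x_G)$. Then
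\begin{equation}\label{eq:div}
\operatorname{div}_z v_{\Lambda(z)}\ge0 .
\end{equation}
\end{lemma}

\begin{proof}
For $\varepsilon>0$ and $b\in\R^E$, consider the costs $\varepsilon^2f_i(\cdot/\varepsilon)$ and the measurements $\varepsilon^2g(\cdot/\varepsilon)+b$. This instance belongs to $\mathcal Q$. Its zero for the network $G$ is $\varepsilon x_G$, where the measurement vector is $b+\varepsilon^2v_G$. It has a weak equilibrium for every $b$, so the sets $\overline{R_G}-\varepsilon^2v_G$ cover $\R^E$. The regions have null boundaries. Hence, for every smooth compactly supported $\varphi\ge0$,
\[
\sum_G\int_{R_G}\varphi(z)\,dz=\int\varphi(b)\,db\le\sum_G\int_{R_G}\varphi(z-\varepsilon^2v_G)\,dz .
\]
Subtract the left side, divide by $\varepsilon^2$ and let $\varepsilon\to0$. This gives $-\int\ip{\nabla\varphi(z)}{v_{\Lambda(z)}}\,dz\ge0$.
\end{proof}

For an undirected rule, define $\Omega_{ee'}=\partial_e\Lambda_{e'}-\partial_{e'}\Lambda_e$.

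\begin{lemma}\label{lem:plane}
Let $\Lambda$ be regular and undirected, and let $e\ne e'$. Suppose that $\partial_a\ip a\Lambda\le0$ on an open set $U$ for all $a\in\operatorname{span}(\one_e,\one_{e'})$. Then $\Omega_{ee'}=0$ on $U$.
\end{lemma}

\begin{proof}
The claim is local, so let $U$ be a ball. Mollification shows that
\[
\ip{\Lambda(z)-\Lambda(z')}{z-z'}\le0
\]
for continuity points $z,z'\in U$ that differ only in the coordinates $e,e'$. Fix the other coordinates so that continuity points have full area in the resulting planar slice. Almost every slice has this property.

For each value $p$ that $(\Lambda_e,\Lambda_{e'})$ takes at these points, let $S_p\subset\R^2$ be the set where it is taken. By the displayed inequality, for $p\ne q$ there is a number $\theta_{pq}=-\theta_{qp}$ such that $\ip{p-q}{y}\le\theta_{pq}$ on $S_p$. Thus $S_p$ lies in the polygon
\[
C_p=\{y:\ip{p-q}{y}\le\theta_{pq}\text{ for all }q\ne p\}.
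\]
These polygons have disjoint interiors, so $(\Lambda_e,\Lambda_{e'})=p$ almost everywhere on the part of the slice in $C_p$. The jump $p-q$ across a common side is normal to that side. The planar curl is therefore zero, and Fubini's theorem finishes the proof.
\end{proof}

The next lemma lets us compare two disjoint pairs even where the network does not connect them.

\begin{lemma}\label{lem:closed}
Let $\Lambda$ be regular, responsive and undirected. Suppose that
\begin{enumerate}
\item[(a)] $\Omega_{ee'}=0$ whenever $e$ and $e'$ share an agent;
\item[(b)] if $e,e'$ are disjoint and the pair $\ell$ meets both, then $\Omega_{ee'}=0$ on every open set where $\Lambda_\ell=1$.
\end{enumerate}
Then $\Lambda=\nabla\Phi$ almost everywhere for a Lipschitz function $\Phi$.
\end{lemma}

\begin{proof}
Let $e,e',\ell$ be as in (b). By (a),
\[
\partial_\ell\Omega_{ee'}=\partial_e\partial_\ell\Lambda_{e'}-\partial_{e'}\partial_\ell\Lambda_e
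=\partial_e\partial_{e'}\Lambda_\ell-\partial_{e'}\partial_e\Lambda_\ell=0 .
\]
Hence the support of $\Omega_{ee'}$ is a union of $\ell$-lines. By responsiveness and (b), every $\ell$-line has a point outside this support. So the support is empty. A bounded curl-free field on $\R^E$ is the gradient of a Lipschitz function.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:suff}, (i) implies the other statements. For the converse, let $\mathcal Q$ be the class of distance instances if $d\ge2$ or $\Lambda$ is undirected, and the class of quadratic instances otherwise.

Each of (ii)--(iv) gives every instance in $\mathcal Q$ a weak equilibrium. This is clear for (iv). Under (ii) or (iii), there is a bounded trajectory with $F(x^k,\lambda^k)\to0$, because the step sizes are bounded below. It suffices to take a convergent subsequence on which $\lambda^k$ is constant.

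Thus Lemma~\ref{lem:cover} applies. Inequality \eqref{eq:div} is preserved under limits of the family $(v_G)$, and under adding a common vector to all $v_G$. In the instances below, measurements that are not specified are zero.

\smallskip\noindent
\emph{Step 1: Each agent's links are monotone.}
Take costs $f_j=\frac12\kappa_j\|x_j-r_j\|^2$ with all $r_j$ on one coordinate axis, so that the states can be treated as scalars. For a distance instance, the equations $F(x,G)=0$ read
\[
x_j-r_j+\kappa_j^{-1}\sum_lG_{jl}h_{jl}(x_j-x_l)=0 .
\]
They are strictly diagonally dominant. Their solution is unique and continuous in the parameters $\kappa_j^{-1}\ge0$. By passing to a limit, we may therefore pin any agent $j$ at $r_j$.

Fix $i$ and $a\in\R^{E_i}$, and let $f_i=x_i^2/2$. Pin each $j\ne i$ at $-T\sgn a_{ij}$, and put $h_{ij}=|a_{ij}|/T$. Up to a constant,
\begin{equation}\label{eq:affine}
g_{ij}=a_{ij}x_i+\frac{|a_{ij}|}{2T}x_i^2 .
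\end{equation}
As $T\to\infty$, the state of agent $i$ in $x_G$ tends to $-\ip a{G_i}$, and $v_G\to-\ip a{G_i}a$. So \eqref{eq:div} gives
\begin{equation}\label{eq:star}
\partial_a\ip a{\Lambda_i}\le0\qquad\text{for all }i\text{ and }a\in\R^{E_i}.
\end{equation}

\smallskip\noindent
\emph{Step 2: The networks are undirected.}
There is nothing to prove if $\Lambda$ is assumed undirected. Otherwise, let only the pair $e=\{1,2\}$ have a nonzero measurement. Then $v_G=v(G_{12},G_{21})\one_e$ for a scalar function $v$. We choose the data so that $v(1,0)<v(1,1)$.

If $d=1$, take
\[
f_1=\tfrac12(x_1-3)^2,\qquad f_2=\tfrac12(x_2+6)^2,\qquad g_e=\tfrac12(x_1-x_2)^2+3x_1 .
\]
The zeros for $(1,0)$ and $(1,1)$ are $(-3,-6)$ and $(-2,-4)$. Hence $v(1,0)=-\frac92<-4=v(1,1)$.

If $d\ge2$, work in two coordinates and take $g_e=\frac12\|x_1-x_2\|^2$ and $f_i=\frac12(x_i-r_i)^TM_i^{-1}(x_i-r_i)$, where
\[
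M_1=\begin{pmatrix}1&0\\0&7\end{pmatrix},\qquad
M_2=\begin{pmatrix}2&-3\\-3&5\end{pmatrix},\qquad
r_1-r_2=\begin{pmatrix}1\\10\end{pmatrix}.
\]
The unique zero satisfies $x_1-x_2=(I+G_{12}M_1+G_{21}M_2)^{-1}(r_1-r_2)$. This difference is $(\frac12,\frac54)$ for $(1,0)$, and it is $(1,1)$ for $(1,1)$. Hence $v(1,0)=\frac{29}{32}<1=v(1,1)$.

On almost every $e$-line, and up to null sets, $v(\Lambda_{12},\Lambda_{21})$ is nondecreasing by \eqref{eq:div} and $\Lambda_{21}$ is nonincreasing by \eqref{eq:star}. By responsiveness, $(\Lambda_{12},\Lambda_{21})=(1,1)$ on an interval of the line. The first monotonicity excludes $(1,0)$ to the right of this interval, and the second excludes it to the left. The same holds for every ordered pair of agents. So $\Lambda$ is undirected almost everywhere, and hence everywhere by regularity.

\smallskip\noindent
\emph{Step 3: The rule is a gradient.}
Condition (a) of Lemma~\ref{lem:closed} follows from \eqref{eq:star} and Lemma~\ref{lem:plane}. For condition (b), let $\ell=\{i,j\}$ with $i\in e$ and $j\in e'$, and let $\Lambda_\ell=1$ on an open set $U$. Fix $a\in\operatorname{span}(\one_e,\one_{e'})$. By pinning the other ends of $e$ and $e'$ as in \eqref{eq:affine}, we obtain \eqref{eq:div} for the limiting data
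\[
f_i=\tfrac12x_i^2,\quad f_j=\tfrac12x_j^2,\quad g_e=a_ex_i,\quad g_{e'}=a_{e'}x_j,\quad g_\ell=\tfrac h2(x_i-x_j)^2 .
\]
If $G_\ell=1$, the zero $x_G$ satisfies
\[
x_i+x_j=-\ip aG,\qquad (1+2h)(x_i-x_j)=a_{e'}G_{e'}-a_eG_e .
\]
As $h\to\infty$, both states tend to $-\frac12\ip aG$ and $g_\ell\to0$. Thus $v_G\to-\frac12\ip aGa$. Only networks with $G_\ell=1$ occur on $U$, so $\partial_a\ip a\Lambda\le0$ there. Lemma~\ref{lem:plane} gives (b), and Lemma~\ref{lem:closed} gives $\Lambda=\nabla\Phi$ almost everywhere.

\smallskip\noindent
\emph{Step 4: The rule is dual.}
Let $\mathcal T$ be the class of real functions of one variable of the form $t\mapsto\min\{t+p,q\}$, with $p,q\in\R\cup\{+\infty\}$. A member of $\mathcal T$ is determined by its value at $0$ and its breakpoint in the compact interval $[-\infty,\infty]$. Hence $\mathcal T$ is closed under finite pointwise limits. By \eqref{eq:star}, the derivative $\partial_e\Phi\in\{0,1\}$ is nonincreasing along almost every $e$-line. So the restriction of $\Phi$ to almost every such line belongs to $\mathcal T$. By continuity, this holds for every $e$-line.

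Write $z=(z_e,z')$. Then $\Phi(z)=\min\{z_e+p(z'),q(z')\}$, where
\[
p(z')=\lim_{t\to-\infty}\big(\Phi(t,z')-t\big),\qquad q(z')=\lim_{t\to+\infty}\Phi(t,z').
\]
Both are monotone limits of uniformly Lipschitz functions. Each is therefore either identically $+\infty$, or finite with all its coordinate restrictions in $\mathcal T$. Induction on the number of coordinates gives
\[
\Phi(z)=\min_{G\in\{0,1\}^E}\{\ip Gz+c(G)\},\qquad c(G)\in\R\cup\{+\infty\}.
\]
At an interior point of $R_G$, every minimizer equals the gradient of $\Phi$, which is $G$. By continuity and regularity, $G$ is a minimizer on all of $R_G$. Extending $c$ by $+\infty$ proves (i).
\end{proof}

\begin{remark}
A rule in Theorem~\ref{thm:main} that is not dual has an instance without a weak equilibrium. This instance does not depend on the step sizes. None of its trajectories converges under any step sizes that are bounded away from zero.
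\end{remark}

\begin{remark}
Responsiveness cannot simply be dropped. Let $i$ listen to $j$ exactly when $j<i$ and $z_{ij}\le0$. This rule is not dual. Yet an equilibrium always exists: let the agents minimize $f_i+\sum_{j<i}\min\{g_{ij},0\}$ in the order $i=1,\dots,n$.
\end{remark}

\subsection{Decentralized and Asymmetric Rules}

Call a rule \emph{decentralized} if each row $\Lambda_i$ depends only on the agent's own measurements $(z_e)_{e\in E_i}$.

\begin{corollary}\label{cor:local}
A regular, responsive and decentralized unweighted rule is stable if and only if it is a symmetric threshold rule. That is, for each pair there is $\theta_{ij}\in(-\infty,+\infty]$ such that $\Lambda_{ij}=\Lambda_{ji}$ is a function of $z_{ij}$ that equals $1$ below $\theta_{ij}$ and $0$ above it.
\end{corollary}

\begin{proof}
A stable rule is undirected, so $\Lambda_{ij}$ depends only on the coordinate shared by $E_i$ and $E_j$. It is nonincreasing by duality, and it is not identically zero by responsiveness. Conversely, a threshold rule is dual with $c(G)=-\sum_e\theta_eG_e$. Here the sum is over the finite thresholds, and $c(G)=+\infty$ if $G$ omits a pair with an infinite threshold.
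\end{proof}

Thus, up to shifted thresholds and permanent links, the rule of Theorem~\ref{thm:source} is the only stable decentralized rule in this class. A single pair with two different thresholds destroys stability. So does letting each agent follow its $r$ nearest neighbors, for any $1\le r\le n-2$.

\begin{remark}
This does not conflict with the asymmetric result \cite[Theorem 4]{E20}. That result assumes that a Bregman divergence dominates a positive multiple of $\|y-x\|_1$ for all $x,y$. The assumption cannot hold for a differentiable function, whose divergence is $o(\|y-x\|)$ as $y\to x$.
\end{remark}

\subsection{Comparison Rules}

Call $\Lambda$ a \emph{comparison rule} if, when the measurements are distinct, it depends only on their order.

\begin{corollary}
A regular and responsive unweighted comparison rule is stable if and only if it always selects a minimum-weight basis of a fixed matroid on $E$, with weights $z$.
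\end{corollary}

\begin{proof}
A rule of this form is dual, with $c=0$ on the bases and $c=+\infty$ elsewhere. Conversely, let $\Lambda$ be dual with range $\mathcal B$. Each nonempty region contains an open cone, so its closure contains $0$. Hence $c$ is constant on $\mathcal B$, and $\Lambda(z)$ minimizes $\ip Gz$ over $\mathcal B$.

Let $[G,G']$ be an edge of the convex hull of $\mathcal B$. Then $\Lambda$ is discontinuous on a relatively open part of the hyperplane $(G-G')^\perp$. This hyperplane must have the form $\{z_e=z_{e'}\}$, so $G-G'$ is parallel to $\one_e-\one_{e'}$. A set of $0/1$ vectors whose convex hull has only such edges is the set of bases of a matroid \cite{GGMS}.
\end{proof}

In particular, the minimum spanning tree is stable. For $n\ge4$, the mutual nearest-neighbor rule is not, since its number of links varies. Greedy matching is not stable for $n\ge4$ either, since matchings do not form a matroid.

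\begin{example}
Let $n=4$ and $d=1$. Greedy matching links the pair with the smallest measurement and then the remaining pair. Take
\[
f_1=\tfrac12(x_1-\tfrac32)^2,\qquad g_{12}=10+2x_1,\qquad g_{13}=x_1,\qquad g_{34}=0,
\]
and let the other measurements equal $10$. If agent $1$ is matched with $2$, $3$ or $4$, its rest point is $-\frac12$, $\frac12$ or $\frac32$, respectively. At these points the rule matches it with $3$, $2$ and $2$. So there is no equilibrium. Minimum-weight perfect matching is dual, and it has an equilibrium in every instance.
\end{example}

\section{Necessity of Duality for Weighted Networks}\label{sec:weighted}

The covering argument relies on the rule having finite range. For continuous weights we construct oscillations directly. No symmetry is assumed.

\begin{theorem}\label{thm:weighted}
Let $\Lambda$ be locally Lipschitz with $0<\Lambda_{ij}\le1$. Then $\Lambda$ is stable if and only if it is dual with agent weights. Equivalently, there are constants $w_i>0$ and a concave function $\Phi$ such that $w_i\Lambda_{ij}=\partial\Phi/\partial z_{ij}$ for all $i\ne j$. If this fails, some instance has a trajectory that is unbounded, or periodic and nonconstant.
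\end{theorem}

The two descriptions agree by concave conjugacy, with $c(s)=\sup_z\{\Phi(z)-\ip sz\}$. It suffices to construct counterexamples for $d=1$, since further coordinates can be left at rest.

Fix a point $z^*$ where $\Lambda$ is differentiable, and put $\lambda=\Lambda(z^*)$. Let $\alpha_i$ be the step size \eqref{eq:step} for this network and $m=1$. A \emph{test} consists of a set $S$ of agents, vectors $a^i\in\R^{E_i}$ and numbers $\kappa_i\ge0$ for $i\in S$, and convex quadratic forms $Q_{ij}(x_i,x_j)$ for the pairs inside $S$. The \emph{matrix of the test} acts on $\R^S$ by
\[
(Jx)_i=\alpha_i\Big(\kappa_ix_i+\sum_{j\in S\setminus\{i\}}\lambda_{ij}\frac{\partial Q_{ij}}{\partial x_i}(x_i,x_j)+\sum_{j\in S}x_j\,\partial_{a^j}\ip{a^i}{\Lambda_i}(z^*)\Big).
\]

\begin{lemma}\label{lem:periodic}
Suppose that a test has $0<\kappa_i<1$ and $\nabla^2Q_{ij}\preceq2I$. Suppose also that $I-J$ has the eigenvalue $\exp(2\pi\mathrm i/P)$ for an integer $P\ge2$, with an eigenvector that has no zero entry. Then some instance has a trajectory of period $P$.
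\end{lemma}

\begin{proof}
Take
\[
g(x)=z^*+\sum_{i\in S}x_ia^i+\sum_{e\subseteq S}Q_e\one_e,\qquad
f_i=\tfrac12\kappa_ix_i^2-\ip{a^i}{\lambda_i}x_i\quad(i\in S).
\]
The other agents have cost $x_i^2/2$ and stay at $0$. The origin is a fixed point of \eqref{eq:dyn}, and the derivative of the update there is $I-J$.

Multiply the eigenvector by a generic complex number and take real parts. This gives a $P$-periodic orbit $\xi^k$ of $I-J$ such that $\xi_i^1,\dots,\xi_i^P$ are distinct for each $i\in S$. The points $\varepsilon\xi^k$ satisfy \eqref{eq:dyn} up to an error $o(\varepsilon)$. Add to $f_i'$ the function
\[
\sum_{k=1}^P\eta_{ik}\,\chi(x_i/\varepsilon-\xi_i^k),
\]
where $\chi$ is a fixed smooth bump with $\chi(0)=1$ and sufficiently small support. This changes neither the networks nor the step sizes at the points $\varepsilon\xi^k$. We can therefore cancel all the errors with coefficients $\eta_{ik}=o(\varepsilon)$. The change in $f_i''$ is $o(1)$, so for small $\varepsilon$ the result is an instance with $m=1$.
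\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weighted}]
Sufficiency is Proposition~\ref{prop:suff}. Assume that no instance has an unbounded trajectory or a nonconstant periodic one. If $J$ is the matrix of a test, then so is $tJ+\delta I$ for all $t,\delta>0$. To see this, multiply $\kappa_i$ and $Q_e$ by $t$, multiply $a^i$ by $\sqrt t$, and add $\delta/\alpha_i$ to $\kappa_i$. We obtain two restrictions.
\begin{enumerate}
\item[(T1)] No test has a nonreal eigenvalue $\mu$ with $\operatorname{Re}\mu\le0$ whose eigenvector has no zero entry.
\item[(T2)] No test with all $\kappa_i=0$ and $Q_e=0$ has a positive eigenvalue $\mu$.
\end{enumerate}
For (T1), take $t=\sin(2\pi/P)/|\operatorname{Im}\mu|$ and $\delta=1-\cos(2\pi/P)-t\operatorname{Re}\mu$. Both are positive and tend to zero as $P\to\infty$, so Lemma~\ref{lem:periodic} applies. For (T2), first remove the agents at which the eigenvector vanishes. Then take $\delta$ small and $t=(2-\delta)/\mu$, and apply the lemma with $P=2$.

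\smallskip\noindent
\emph{Step 1: Two agents.}
Let $S=\{i,j\}$, $p=\alpha_i\lambda_{ij}$ and $q=\alpha_j\lambda_{ji}$. Write the matrix of the test with $\kappa=0$ and $Q=0$ as
\[
\begin{pmatrix}-A&B\\C&-D\end{pmatrix}.
\]
Applying (T2) to single agents gives $A,D\ge0$, and applying it to $S$ gives $BC\le AD$. We can cancel the diagonal by choosing $\kappa_i$ and $\kappa_j$, so (T1) gives $BC\ge0$.

We claim that $B/p=C/q$. If not, we may change the sign of $a^j$ and exchange the agents so that $0\le B/p<C/q$.

Suppose first that $AD>0$. Then $(B/p)^2<AD/(pq)$, so there is $h\in(B/p,C/q)$ with $h^2\le AD/(pq)$. Choose
\[
\nabla^2Q_{ij}=\begin{pmatrix}A/p&-h\\-h&D/q\end{pmatrix}\succeq0,
\qquad\text{so that}\qquad
J=\begin{pmatrix}0&B-ph\\C-qh&0\end{pmatrix}.
\]
The off-diagonal entries have opposite signs, which contradicts (T1).

Suppose next that $AD=0$, so that $B=0<C$. Let $\delta=1-\cos(2\pi/P)$ with $P$ large. By rescaling $a^i$ and $a^j$ separately, we can make $A,D\le\delta$ and give $C$ any positive value. Take $Q_{ij}=\delta(x_i-x_j)^2/4$, and choose $\kappa_i,\kappa_j$ so that both diagonal entries of $J$ equal $\delta$. These numbers are positive and of order $\delta$. Finally, choose $C$ so that
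\[
\tfrac12p\delta\,\big(C-\tfrac12q\delta\big)=\sin^2(2\pi/P).
\]
Then $I-J$ has eigenvalues $\exp(\pm2\pi\mathrm i/P)$, and Lemma~\ref{lem:periodic} gives a contradiction.

The claim follows. Write $\Lambda_{i,e}=\Lambda_{il}$ for $e=\{i,l\}$, and put $r_{ij}=\Lambda_{ij}/\Lambda_{ji}$. At every point of differentiability, and hence almost everywhere,
\begin{equation}\label{eq:recip}
\partial_{e'}\Lambda_{i,e}=r_{ij}\,\partial_e\Lambda_{j,e'}\qquad(i\ne j,\ e\in E_i,\ e'\in E_j).
\end{equation}
Moreover, $A=0$ forces $BC=0$ and hence $B=0$. Every pair $e'$ has an end different from $i$, so at these points
\begin{equation}\label{eq:own}
\nabla\Lambda_{i,e}\ne0\quad\Longrightarrow\quad\partial_e\Lambda_{i,e}<0 .
\end{equation}

\smallskip\noindent
\emph{Step 2: Three agents.}
We show that $\rho:=r_{12}r_{23}r_{31}$ equals $1$ everywhere, for any three agents labeled $1,2,3$. Suppose that the open set $U=\{\rho\ne1\}$ is nonempty.

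Assume first that one of the six weights among these agents has a nonzero gradient at a point $z^*\in U$ where $\Lambda$ is differentiable. After relabeling, this weight is $\Lambda_{12}$. With $e=\{1,2\}$, relations \eqref{eq:recip} and \eqref{eq:own} give
\[
\partial_e\Lambda_{12}/\lambda_{12}=\partial_e\Lambda_{21}/\lambda_{21}=-\sigma<0 .
\]
Put $p_{ij}=\alpha_i\lambda_{ij}$. Let $L_{ij}$ be the linear map on $\R^3$ whose $i$th and $j$th components are $p_{ij}(x_i-x_j)$ and $p_{ji}(x_j-x_i)$, and whose other component is zero. The choice $a^1=-a^2=\one_e/\sqrt\sigma$, $a^3=0$ contributes $-L_{12}$ to the matrix of a test. Hence
\[
J=-L_{12}+\tau L_{13}+TL_{23}+\diag(\delta_1,\delta_2,\delta_2)
\]
is the matrix of a test for all $\tau,T,\delta_1,\delta_2\ge0$.

Use the coordinates $x_1$, $y=(p_{32}x_2+p_{23}x_3)/(p_{23}+p_{32})$ and $x_2-x_3$. In these coordinates, $T$ appears only in the last diagonal entry. Eliminating the last coordinate shows that, as $T\to\infty$, the simple eigenvalues of the upper left block are limits of eigenvalues of $J$. The corresponding eigenvectors converge, with $x_2-x_3\to0$. This block is
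\[
J_0=\begin{pmatrix}u+\delta_1&-u\\-v&v+\delta_2\end{pmatrix},\qquad
u=\tau p_{13}-p_{12},\qquad v=\frac{\tau p_{23}p_{31}-p_{32}p_{21}}{p_{23}+p_{32}} .
\]
Both $u$ and $v$ increase with $\tau$, and they vanish at different positive values because $\rho\ne1$. For $\tau$ just above the smaller value, $uv<0$ and $u+v<0$. Choose $\delta_1,\delta_2$ so as to add $-(u+v)-\eta$ to the negative one of $u,v$ and nothing to the other. Then $J_0$ has trace $-\eta$ and determinant $(-(u+v)-\eta)\max\{u,v\}$. For small $\eta>0$, its eigenvalues are nonreal with negative real part, and its eigenvectors have no zero entry. For large $T$, this contradicts (T1).

Thus the six weights have zero gradient almost everywhere on $U$, and they are constant on each component of $U$. Such a component is then also closed, so the six weights are constant on $\R^E$. By \eqref{eq:recip}, no weight at all depends on $z_{12}$, $z_{23}$ or $z_{13}$. Take $\beta$ strictly between $1$ and $\rho$, and let
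\[
g_{12}=\tfrac12(x_1-x_2)^2,\quad g_{23}=\tfrac12(x_2-x_3)^2,\quad g_{13}=\tfrac12(x_3-\beta x_1)^2,\quad f_i=\tfrac12\kappa x_i^2 .
\]
Let the other measurements be zero, and take $m$ large enough. The network and the step sizes are constant. On the three agents, $F=(\kappa I+M)x$ with
\[
M=\begin{pmatrix}\lambda_{12}&0&-\beta\lambda_{13}\\-\lambda_{21}&\lambda_{23}&0\\0&-\lambda_{32}&\lambda_{31}\end{pmatrix}
\begin{pmatrix}1&-1&0\\0&1&-1\\-\beta&0&1\end{pmatrix}.
\]
Here $\det M=\lambda_{21}\lambda_{32}\lambda_{13}(\rho-\beta)(1-\beta)<0$. For small $\kappa>0$, the product of the step-size matrix with $\kappa I+M$ therefore has a negative eigenvalue. This gives an unbounded trajectory, a contradiction.

\smallskip\noindent
\emph{Step 3: The weights and the potential.}
We now have $r_{il}=r_{ij}r_{jl}$ for distinct $i,j,l$. Let $e=\{i,j\}$, $e'\ne e$ and $l\in e'\setminus e$. Two applications of \eqref{eq:recip} give
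\[
\partial_{e'}\Lambda_{ij}=r_{il}\,\partial_e\Lambda_{l,e'}=r_{ij}\,\partial_{e'}\Lambda_{ji}.
\]
For $e'=e$, the equality of the outer terms is \eqref{eq:recip} itself. Thus $\nabla r_{ij}=0$ almost everywhere, and $r_{ij}$ is constant. Put $w_1=1$ and $w_i=r_{1i}$ for $i>1$. Then $r_{ij}=w_j/w_i$, so $s_{ij}=w_i\Lambda_{ij}$ is symmetric. Relation \eqref{eq:recip} becomes $\partial_{e'}s_e=\partial_es_{e'}$, and hence $s=\nabla\Phi$ for some $\Phi$.

Suppose that $a^T\nabla^2\Phi(z^*)a>0$ at a point of differentiability. Write $a=\sum_ia^i$ with $a^i\in\R^{E_i}$. The symmetric matrix $N$ with entries $N_{ij}=(a^i)^T\nabla^2\Phi(z^*)a^j$ has a positive eigenvalue, since its entries have a positive sum. So does $\diag(\alpha_i/w_i)N$, which is the matrix of a test with $\kappa=0$ and $Q=0$. This contradicts (T2). Therefore $\Phi$ is concave.
\end{proof}

\begin{example}
For $n\ge3$, the softmax rule $\Lambda_{ij}=\exp(-z_{ij})/\sum_{l\ne i}\exp(-z_{il})$ is not stable, because $\Lambda_{ij}/\Lambda_{ji}$ is not constant. Its symmetric doubly stochastic counterpart is stable. That rule is dual, with $c(s)=\sum_es_e\log s_e$ on the set where all rows sum to one. Sander et al.\ \cite{Sander} observed that doubly stochastic attention has a gradient structure that softmax attention lacks. In the present model, Theorem~\ref{thm:weighted} shows that no other Lyapunov argument can make softmax stable for all instances.
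\end{example}

\section{Saddle-Point Dynamics with Diminishing Step Sizes}\label{sec:saddle}

The reversed threshold links a pair when its measurement is positive. It is not dual in our sense, but with diminishing steps it gives a subgradient method for a saddle-point problem \cite{E20}. We now determine how much diminishing steps enlarge the class of convergent rules. Replace \eqref{eq:step} by a fixed sequence
\begin{equation}\label{eq:dimin}
\alpha_i^k=\alpha^k>0,\qquad\alpha^k\to0,\qquad\sum_k\alpha^k=\infty .
\end{equation}
An unweighted rule is \emph{semialgebraic} if each region is a finite Boolean combination of polynomial inequalities.

\begin{theorem}\label{thm:saddle}
Let $d\ge2$, and let $\Lambda$ be a regular, responsive, semialgebraic, undirected and unweighted rule. Under \eqref{eq:dimin}, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Lambda=\nabla\Phi$ almost everywhere, where
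\[
\Phi(z)=\min_p\max_q\ \{\ip{G^{pq}}{z}+c_{pq}\}
\]
for finitely many $G^{pq}\in\{0,1\}^E$ and $c_{pq}\in\R$.
\item[(ii)] Every trajectory of every instance converges.
\item[(iii)] Every trajectory of every quadratic instance converges.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{(i) implies (ii).}
Put $L_{pq}=\sum_if_i+\ip{G^{pq}}{g}+c_{pq}$ and $V=\min_p\max_qL_{pq}$. Call $L_{pq}$ \emph{active} at $x$ if $L_{pq}(x)=V(x)$, and let $D(x)$ be the convex hull of the active gradients. By regularity, each $z$ is a limit of points near which $\Phi$ equals one of its affine pieces with slope $\Lambda(z)$. Hence $x^{k+1}\in x^k-\alpha^kD(x^k)$.

The finitely many functions $L_{pq}$ are strongly convex and have Lipschitz gradients. For large $k$, a step taken outside a large ball therefore decreases $\|x^k\|$. So the trajectory is bounded.

The set $C=\{x:0\in D(x)\}$ is finite. Indeed, suppose that distinct $x,x'\in C$ have the same active functions. Some convex combination of these functions has its unique minimum at $x$, so $V(x)<V(x')$. By symmetry the reverse inequality also holds, a contradiction.

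The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Along a solution of $\dot x\in-D(x)$, all active functions therefore have the same time derivative as $V$ at almost every time. Hence $\frac{d}{dt}V=-\|\dot x\|^2$.

We use the following result \cite[Proposition 1.3, Theorem 3.6 and Proposition 3.27]{BHS}. Let $D$ have a closed graph, nonempty compact convex values and at most linear growth. Let $V$ be continuous, nonincreasing along solutions of $\dot x\in-D(x)$, and strictly decreasing from every point outside a set $C$ for which $V(C)$ has empty interior. Then, under \eqref{eq:dimin}, every limit point of a bounded sequence $x^{k+1}\in x^k-\alpha^kD(x^k)$ lies in $C$. All these hypotheses hold here. Since $C$ is finite and the steps tend to zero, the trajectory converges.

\smallskip
Clearly (ii) implies (iii).

\smallskip\noindent
\emph{(iii) implies (i).}
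By semialgebraic stratification \cite{BCR}, outside a closed set of codimension at least two, the discontinuities of $\Lambda$ form $C^1$ hypersurfaces. Near a point $z^*$ of such a hypersurface, there is a $C^1$ function $\psi$ with $\psi(z^*)=0$ and unit gradient $\nu$ at $z^*$, such that $\Lambda=G^+$ where $\psi>0$ and $\Lambda=G^-$ where $\psi<0$. By regularity, $\Lambda\in\{G^+,G^-\}$ where $\psi=0$. Put $\Delta=G^+-G^-$. By the Gauss--Green formula, $\Omega_{ee'}$ is the measure on these hypersurfaces with density $\nu_e\Delta_{e'}-\nu_{e'}\Delta_e$.

To apply Lemma~\ref{lem:closed}, we must show that this density vanishes in two cases. In the first, $e$ and $e'$ share an agent $i=j$. In the second, they are disjoint, and a pair $\ell=\{i,j\}$ with $i\in e$ and $j\in e'$ is linked in both $G^+$ and $G^-$. Suppose that the density is nonzero at $z^*$. Then there are $a^1,a^2\in\operatorname{span}(\one_e,\one_{e'})$ with
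\[
\ip{a^1}\Delta=-2,\qquad\ip{a^2}\Delta=-1,\qquad\ip{a^1}\nu=1,\qquad\ip{a^2}\nu=-1 .
\]

We construct an oscillating instance in which only the first two coordinates of agents $i$ and $j$ move. For $\xi\in\R^2$, put $\phi_e(\xi)=\varepsilon(a^1_e\xi_1+a^2_e\xi_2)$, and define $\phi_{e'}$ likewise. Let
\[
g_e=z_e^*+\phi_e(x_i),\qquad g_{e'}=z^*_{e'}+\phi_{e'}(x_j).
\]
In the second case, also let $g_\ell=z_\ell^*+\frac12\sqrt\kappa\,\|x_i-x_j\|^2$. All other measurements keep their values in $z^*$. Give each moving agent the cost $\kappa(\xi_1^2/2+\xi_2^2/8)$. With $\bar G=(G^++G^-)/2$, subtract $\bar G_e\phi_e$ from $f_i$ and $\bar G_{e'}\phi_{e'}$ from $f_j$. We first choose $\kappa>0$ small, and then $\varepsilon>0$ small.

Write the sum of the states of the one or two moving agents as $(\varepsilon/\kappa)(u,v)$. Start with $(u,v)=(1,0)$ and $x_i=x_j$. Put $\beta=\kappa\alpha^k$, and let $\sigma=\pm1$ when the network is $G^\pm$. As long as only these two networks occur, one step reads
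\[
u^+=u+\beta(\sigma-u),\qquad v^+=v+\beta(\sigma/2-v/4).
\]
For small $\kappa$, this preserves $|u|\le1$ and $|v|\le2$. In the second case, each coordinate of $x_i-x_j$ is damped at a rate of at least $2\sqrt\kappa$ and forced by a term $O(\varepsilon)$. Hence $\|x_i-x_j\|=O(\varepsilon/\sqrt\kappa)$. It follows that $\|g(x)-z^*\|=O(\varepsilon^2/\kappa)$ and
\[
\ip\nu{g(x)-z^*}=\frac{\varepsilon^2}{\kappa}\big(c_0(u-v)+O(\sqrt\kappa)\big),
\]
where $c_0=1$ in the first case and $c_0=\frac12$ in the second. By induction, for small $\varepsilon$ only $G^+$ and $G^-$ ever occur. Moreover, $\sigma=\sgn(u-v)$ whenever $|u-v|>\frac1{20}$.

In the variables $s=u-v$ and $t=2v-u$, the recursion is
\[
s^+=s+\beta\big(\tfrac12\sigma-\tfrac74s-\tfrac34t\big),\qquad
t^+=t+\beta\big(\tfrac32s+\tfrac12t\big).
\]
The trajectory starts outside the open box $W=\{|s|<\frac1{16},\ |t|<\frac14\}$, and it never enters $W$. To see this, note that $\beta$ is uniformly small, so an entering step would start close to $\partial W$. If $|s|\ge\frac1{16}$ at that point, then $\sigma=\sgn s$, and $|s|$ increases because $\frac12>\frac7{64}+\frac3{16}$. Otherwise $|s|<\frac1{16}$ and $|t|\ge\frac14$, and $|t|$ increases because $\frac18>\frac3{32}$.

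Suppose that $(s,t)$ converges to $(s^*,t^*)$. Since $\sum_k\alpha^k=\infty$, the second recursion gives $t^*=-3s^*$. If $|s^*|>\frac1{20}$, the bracket in the first recursion tends to $\frac12(\sgn s^*+s^*)\ne0$, which is impossible. Hence $|s^*|\le\frac1{20}$ and the limit lies in $W$. This is also impossible. So the trajectory does not converge, contradicting (iii).

Lemma~\ref{lem:closed} now gives $\Lambda=\nabla\Phi$ almost everywhere. The continuity set of $\Lambda$ is open, dense and semialgebraic, so it has finitely many components. On each of them $\Phi$ is affine, with slope in $\{0,1\}^E$. A continuous function on $\R^E$ that agrees at each point with one of finitely many affine functions is a minimum of maxima of these functions \cite[Section 2.2]{Scholtes}. This proves (i).
\end{proof}

\begin{example}
The threshold rule uses only the minimum in Theorem~\ref{thm:saddle}, and the reversed threshold uses only the maximum. These are the aligned and conflicting regimes of \cite{E20}. For a comparison rule, condition (i) means that crossing $z_e=z_{e'}$ can only exchange the links $e$ and $e'$. Mutual nearest neighbors and greedy matching violate this for $n\ge4$. When $d\ge2$, they therefore fail to guarantee convergence even with diminishing steps.
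\end{example}

\section{Conclusions}\label{sec:conclusion}

We studied which network rules are stable for all convex measurements and strongly convex private costs. For regular and responsive unweighted rules, and for locally Lipschitz rules with positive weights, the stable dynamics are exactly block coordinate descent on a Lagrangian with a network cost. Symmetry, up to agent weights, is a consequence of stability. With diminishing steps and the assumptions of Theorem~\ref{thm:saddle}, the only additional convergent rules come from min--max problems. Within these classes, a stability proof for any other rule must use special properties of the costs or the measurements.

Several questions remain. We do not know whether Theorem~\ref{thm:saddle} holds for scalar states or for directed rules. It would also be useful to classify the directed rules that are stable on scalar distance instances, and the weighted rules whose weights may vanish. Without responsiveness, hierarchical rules appear, and a classification would have to combine hierarchy with duality.

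\end{document}
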